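# Minimax Bias Principal Components via Uncorrelated Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study principal component analysis (PCA) at an elliptical distribution with known center, when a fraction $\epsilon<1/2$ of the data is arbitrary. We propose to estimate the principal axes by an orthonormal frame in which the signs of the scores are pairwise uncorrelated. Such a frame exists for every distribution and needs no tuning constant. Put $\gamma=\pi\epsilon/(2(1-\epsilon))$.

In every dimension and for every scatter matrix, the true correlations between the estimated components are at most $\sin\gamma$, and no estimator can guarantee less. At one-factor models, the first direction has exactly the minimax bias in every dimension, as long as that bias is below $22.5^\circ$. At every scatter matrix, the error between any two eigenspaces is, to first order in $\epsilon$, the least possible for an orthogonally equivariant estimator whose bias vanishes with $\epsilon$.

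At the normal model, with $\epsilon$ known and below an absolute constant, a variant keeps these properties and also estimates every principal subspace with a bias of optimal order. That order depends only on $\epsilon$ and the ratio of the two adjacent eigenvalues.

## 1 Introduction

This paper asks how small the bias of robust principal components can be made, and gives an estimator that reaches the limit. For a location parameter on the line, the median has the smallest maximum bias at every level of contamination (Huber, 1964). We look for its counterpart in PCA.

Patak (1990) pointed out that a robust estimate of the size of a component need not give a robust estimate of its direction. For projection pursuit estimates, he computed the bias produced by outliers that turn an eigenvector toward its neighbor. This planar bias depends only on $\epsilon$ and the ratio of two adjacent eigenvalues, and he conjectured that it is the worst case for every component. We raise the same question for the best estimator. Is planar contamination the worst it has to face, and can one orthonormal frame be optimal for all pairs of components at once?

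Our estimator is the *quadrant frame*, an orthonormal basis in which every pair of scores has zero quadrant correlation. Let $\gamma$ be as in the abstract, and let $r$ be the square root of the relevant eigenvalue ratio. The results are as follows.

1. **Every scatter matrix, every $\epsilon<1/2$.** The correlations that remain between the estimated components are at most $\sin\gamma$. This is the minimax value in every dimension. The largest eigenvalue of their correlation matrix is at most $1+\gamma+0.3\gamma^2$, while no estimator can guarantee less than $1+\sin\gamma$ (Theorems 1 and 3).

2. **One-factor models.** Suppose that all eigenvalues but the largest are equal. The maximum angular error $\theta$ of the first direction satisfies
$$\sin 2\theta=\frac{2r}{r^2-1}\tan\gamma$$
whenever this gives $\theta<22.5^\circ$. This is minimax among all estimators, in every dimension (Theorems 1 and 4).

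3. **Every scatter matrix, $\epsilon\to0$.** The error between two eigenspaces is at most $\frac{\pi}{2}\frac{r}{r^2-1}\epsilon+O(\epsilon^2)$, whatever their dimensions. No orthogonally equivariant estimator whose bias vanishes with $\epsilon$ has a smaller constant (Theorems 1 and 5).

4. **Normal model, known small $\epsilon$.** A variant retains 1–3 and estimates every principal subspace within an angle whose sine is at most $C\epsilon r/(r^2-1)$, with $C$ an absolute constant (Theorem 7).

As an illustration, take two variables and $r=10$. Patak reports that his most robust S-estimate is turned through a right angle by about 40% of contamination. At $\epsilon=0.40$ the first axis of the quadrant frame is off by at most $10.3^\circ$.

The center is assumed known throughout, as in Patak's bias computation. We do not find the exact minimax angle for an arbitrary spectrum at a fixed $\epsilon$, and we do not give a fast algorithm. Patak's conjecture about his own estimates is not settled here.

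Section 2 fixes the model and the measures of bias, and Section 3 reviews earlier work. Lower bounds are derived in Section 4. The estimator and its properties are in Section 5, and the variant is in Section 6. Section 7 gives numerical values and applications.

## 2 Basic Robustness Concepts

### 2.1 The Model

Let $p\ge2$ and let $\Sigma$ be a positive definite $p\times p$ matrix. The central distribution $P$ is the law of $\Sigma^{1/2}z$, where $z\ne0$ and $z/\|z\|$ is uniform on the sphere. This covers $N(0,\Sigma)$ and every centered elliptical law without an atom at zero. No moments are needed.

We write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $\Sigma$, $v_1,\dots,v_p$ for its eigenvectors, and $r_k=\sqrt{\lambda_k/\lambda_{k+1}}$. For $0\le\epsilon<1/2$ the gross error neighborhood of $P$ is
$$\mathcal N_\epsilon(P)=\{(1-\epsilon)P+\epsilon H:\ H\text{ a probability distribution}\}.$$
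We use the abbreviations
$$\delta=\frac{\epsilon}{1-\epsilon},\qquad \gamma=\frac\pi2\,\delta,\qquad \rho=\gamma+0.3\gamma^2 .$$
Matrix norms are operator norms unless marked otherwise. We write $f[M]$ for the result of applying $f$ to each entry of $M$, and $M^{\circ n}$ for the entrywise power.

### 2.2 Measures of Bias

A *frame* is an orthogonal matrix $A=(a_1,\dots,a_p)$. Its columns are the axes, and $y_j=a_j^Tx$ are the scores. Put
$$\tilde\Sigma=A^T\Sigma A,\qquad d_j=\tilde\Sigma_{jj},\qquad D=\mathrm{diag}(d_1,\dots,d_p),\qquad R=D^{-1/2}\tilde\Sigma D^{-1/2}.$$
Thus $R$ is the correlation matrix of the scores under the central model. We measure the error of $A$ in three ways.

1. The *residual correlation* is $\max_{i\ne j}|R_{ij}|$. It vanishes exactly when $A$ is a basis of eigenvectors, and it is meaningful even when eigenvalues are tied.

2. If $r_k>1$, then $\Theta_k$ is the largest principal angle between the span of $a_1,\dots,a_k$ and that of $v_1,\dots,v_k$. Patak's direction bias, applied to the first axis, is $1-\cos\Theta_1$.

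3. Let $\mu_1>\dots>\mu_m$ be the distinct eigenvalues, with eigenprojections $\Pi_1,\dots,\Pi_m$. Cut the axes into consecutive groups of the matching sizes, with projections $\hat\Pi_1,\dots,\hat\Pi_m$. For $\alpha\neq\beta$ the *leakage* is $L_{\alpha\beta}=\|\hat\Pi_\alpha\Pi_\beta\|$.

An estimator assigns one or more frames to each distribution $F$. Its maximum bias is the supremum of the error over $F\in\mathcal N_\epsilon(P)$ and over all frames assigned to $F$.

### 2.3 Equivariance

An estimator is *orthogonally equivariant* if, for every orthogonal $\Gamma$, replacing $x$ by $\Gamma x$ replaces each frame $A$ by $\Gamma A$. Its maximum bias at $N(0,\Sigma)$ then depends on $\Sigma$ only through the eigenvalues.

## 3 Robust PCA – Earlier Work

### 3.1 Scatter Matrices and Projection Pursuit

One approach diagonalizes a robust scatter matrix. Tyler (2005) stressed that the breakdown point of the matrix says nothing about its eigenvectors. The matrix depth estimator of Chen, Gao and Ren (2018) has bias of order $\epsilon$ in every dimension, and perturbation theory carries this order over to the directions. Polynomial-time estimators with nearly the same order are given by Diakonikolas et al. (2016) and, for elliptical laws, by Novikov (2025). These results are up to constants or logarithms.

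The other approach is projection pursuit (Li and Chen, 1985; Patak, 1990). For orthogonal regression, Zamar (1992) found the most bias robust estimate within the class of M-estimates. We know of no earlier estimator of a full set of principal axes that is exactly minimax among all estimators.

### 3.2 Ideas Used Here

Our lower bounds use the two-point argument of Huber (1964), in the general form of He and Simpson (1993). The bias optimality of the quadrant correlation for one given pair of variables is due to Huber (1981, Chapter 8). Maronna and Zamar (2002) apply pairwise robust covariances in an estimated eigenbasis.

Patak's own proposal reweights the data in the eigenbasis of the current estimate, using a product of weights over all $p$ scores. If entry $(i,j)$ keeps only the factor $w(y_i)w(y_j)$, with $w(t)=1/|t|$, the fixed point equations become ours.

That these equations can be solved follows from a theorem of Rattray (1954). Makeev (2007) stated the related theorem on orthogonal partitions of a mass. We use the following form, which is what the proof of Theorem 1 in Blagojević and Karasev (2012) establishes; see also Musin (2026).

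**Rattray's theorem.** *Let $\Psi$ be a continuous map from the orthogonal group $O(p)$ to the symmetric matrices with zero diagonal. If $\Psi(AW)=W^T\Psi(A)W$ for every signed permutation matrix $W$, then $\Psi$ has a zero.*

The reason is that $\Psi$ is a section of a vector bundle over the quotient of $O(p)$ by the signed permutations, and the rank of the bundle equals the dimension of the base. If $\Lambda$ has distinct eigenvalues, the off-diagonal part of $A^T\Lambda A$ is a section with exactly one zero, which is transversal. Hence the mod 2 Euler class is not zero.

Finally, we use the fact that outliers contribute a positive semidefinite matrix to a second moment. This is the basis of the methods of Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). Here it is applied to the signs in a quadrant frame.

## 4 Lower Bounds for the Bias

Sheppard's formula states that two centered, jointly normal variables with correlation $\sin\phi$, $|\phi|\le\pi/2$, have the same sign with probability $1/2+\phi/\pi$. Signs of linear forms depend only on the direction of $x$, so the formula holds under every $P$ of Section 2.1.

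**Lemma 1.** *Let $P_+$ and $P_-$ be centered normal laws. Suppose that, in some orthonormal coordinates, $(x_1,x_2)$ is independent of the other coordinates, and the two laws differ only in that $x_1$ and $x_2$ have correlation $\pm\sin\phi$. If $0\le\phi\le\gamma$, then $\mathcal N_\epsilon(P_+)$ and $\mathcal N_\epsilon(P_-)$ have a common member.*

**Proof:** The densities satisfy $f_+\ge f_-$ where $x_1x_2\ge0$, and $f_+\le f_-$ elsewhere. Hence
$$\int\max(f_+,f_-)=2P_+(x_1x_2>0)=1+2\phi/\pi\le1+\delta .$$
So $(1-\epsilon)\max(f_+,f_-)$ has mass at most one. Add any measure that brings the mass to one. ∎

For $r>1$ define
$$\theta(\epsilon,r)=\frac12\arcsin\min\Big\{1,\ \frac{2r}{r^2-1}\tan\gamma\Big\}.\tag{1}$$

**Theorem 1.** *Let $0<\epsilon<1/2$. The estimators below may depend on $\epsilon$.*

*(a) For every estimator, the supremum over $\Sigma$ of the maximum residual correlation at $N(0,\Sigma)$ is at least $\sin\gamma$.*

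*(b) Fix the eigenvalues, with $r_k>1$. For every estimator there is a normal model with these eigenvalues at which the maximum of $\Theta_k$ is at least $\theta(\epsilon,r_k)$.*

*(c) Fix $\Sigma$ and $\alpha\ne\beta$. Consider an orthogonally equivariant estimator for which the maximum of $\|\hat\Pi_\alpha-\Pi_\alpha\|$ at $N(0,\Sigma)$ tends to zero with $\epsilon$. Its maximum leakage $L_{\alpha\beta}$ is at least*
$$(1-o(1))\,\frac\pi2\,\frac{\sqrt{\mu_\alpha\mu_\beta}}{|\mu_\alpha-\mu_\beta|}\,\epsilon\qquad\text{as }\epsilon\to0 .$$

**Proof:** (a) Let $b=\tan\gamma$ and $0<t<1$, and let $g_1,\dots,g_p$ be independent standard normal variables. Lemma 1 applies to the laws of
$$\big(g_1,\ t(g_2\pm bg_1),\ t^2g_3,\ \dots,\ t^2g_p\big).$$
Let $A$ be a frame assigned to a common member of their neighborhoods, and write $a_{jl}$ for the $l$th coordinate of $a_j$.

Choose $i$ with $a_{i1}^2\ge1/p$. Under both laws, $y_i=a_{i1}g_1+O(t)$ in $L^2$.

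Since $\sum_{j\ne i}(a_{j1}^2+a_{j2}^2)\ge1$, some $j\ne i$ has $a_{j1}^2+a_{j2}^2\ge1/p$. Under one of the two laws,
$$y_j=c\,g_1+ta_{j2}\,g_2+O(t^2),\qquad |c|=|a_{j1}|+tb|a_{j2}| .$$
The main term has norm at least $t/\sqrt p$. Its absolute correlation with $g_1$ is at least $b/\sqrt{1+b^2}=\sin\gamma$. Hence $|R_{ij}|\ge\sin\gamma-O(t)$ under that law. Now let $t\to0$.

(b) Let $\Gamma_\pm$ rotate the plane of $v_k,v_{k+1}$ through $\pm\theta$, where $\theta=\theta(\epsilon,r_k)$. In this plane $\Gamma_\pm\Sigma\Gamma_\pm^T$ has covariance $\pm(\lambda_k-\lambda_{k+1})\sin\theta\cos\theta$ and determinant $\lambda_k\lambda_{k+1}$. Its correlation is therefore $\pm\sin\phi$, where
$$\tan\phi=\frac{r_k^2-1}{2r_k}\sin2\theta\le\tan\gamma .$$
By Lemma 1 the two neighborhoods meet. The two principal subspaces are at largest principal angle $2\theta$, and this angle is a metric. So any estimate is at least $\theta$ away from one of them.

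(c) Repeat the construction in (b) with unit vectors $e,e'$ from the eigenspaces $\alpha,\beta$. As $\epsilon\to0$, the angle $\theta$ is asymptotic to the bound claimed. Let $\hat\Pi_\alpha$ be an estimate at a common member, and let $L$ be the maximum leakage. Equivariance gives $\|\hat\Pi_\alpha\Gamma_\pm e'\|\le L$. Since $\Gamma_+e'-\Gamma_-e'=\pm2\sin\theta\,e$, we get
$$\sin\theta\,\|\hat\Pi_\alpha e\|\le L .$$
By assumption $\|\hat\Pi_\alpha e\|\to1$. ∎

## 5 Proposed Estimator

The estimator is defined in two steps.

1. **Find the axes.** A frame $A$ is a *quadrant frame* of $F$ if there are random vectors $x\sim F$ and $s\in\{-1,1\}^p$ such that
$$s_j\,a_j^Tx\ge0\ \text{ for all }j,\qquad E\,ss^T=I.\tag{2}$$
Thus $s_j$ is the sign of the $j$th score, and a zero score may be given a random sign. If $F$ has a density, (2) says that $F(y_iy_j>0)=1/2$ for all $i\ne j$.

2. **Order the axes.** Say that axis $i$ *beats* axis $j$ if $F(|y_i|>|y_j|)>1/2$. List the axes by decreasing number of wins, breaking ties in any way.

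The result is an *ordered quadrant frame*. It need not be unique, and the bounds of this section hold for all of them.

The estimator is orthogonally equivariant and scale invariant. Any subset of the axes is a quadrant frame of the data projected on their span. So, unlike projection pursuit, it involves no choice between starting from the largest or from the smallest component.

### 5.1 Existence and the Basic Inequality

**Theorem 2.** *Every distribution on $\mathbb R^p$ has a quadrant frame.*

**Proof:** If $F$ has a density, $\Psi(A)=E\,ss^T-I$ is continuous by dominated convergence, and Rattray's theorem applies.

In general, let $A_n$ be a quadrant frame of $F*N(0,I/n)$, with random vectors $(x_n,s_n)$. Along a subsequence, $A_n\to A$ and $(x_n,s_n)$ converges in law to some $(x,s)$ with $x\sim F$. Both conditions in (2) pass to the limit. ∎

Let $G$ be the matrix with zero diagonal and entries $G_{ij}=\arcsin R_{ij}$ for $i\neq j$. By Sheppard's formula,
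$$E_P\,ss^T=I+\tfrac2\pi G.\tag{3}$$

**Lemma 2.** *Let $A$ be a quadrant frame of $F\in\mathcal N_\epsilon(P)$. Then $G=\gamma(I-Q)$, where $Q$ is positive semidefinite with unit diagonal. In particular,*
$$G\preceq\gamma I.\tag{4}$$

**Proof:** Put $Q=\int E(ss^T\mid x)\,dH(x)$. Under $P$ no score vanishes, almost surely. So (2) and (3) give
$$I=(1-\epsilon)\big(I+\tfrac2\pi G\big)+\epsilon Q .$$
Solve for $G$. ∎

The defining equations involve only two scores at a time, yet (4) controls all linear combinations of the signs, with no loss from the dimension. The next lemma deals with the ordering.

**Lemma 3.** *Let $F\in\mathcal N_\epsilon(P)$ and let $J$ be a set of axes of a frame. Suppose that for all $i\in J$ and $j\notin J$,*
$$\frac{d_i-d_j}{2\sqrt{d_id_j-\tilde\Sigma_{ij}^2}}>\tan\gamma.\tag{5}$$
*Then step 2 lists the axes in $J$ first. Condition (5) holds if $d_i/d_j>(1+\sin\gamma)/(1-\sin\gamma)$.*

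**Proof:** The left side of (5) is $\tan\phi$, where $\sin\phi$ is the correlation of $y_i+y_j$ and $y_i-y_j$ under $P$. Hence
$$F(|y_i|>|y_j|)\ge(1-\epsilon)(1/2+\phi/\pi)>1/2 .$$
Each axis in $J$ thus has at least $p-|J|$ wins, and each other axis has at most $p-|J|-1$. For the last statement, note that $\sin\phi\ge(d_i-d_j)/(d_i+d_j)$ when $d_i\ge d_j$. ∎

At $\epsilon=0$ these lemmas show that the estimator is Fisher consistent.

### 5.2 Residual Correlation

**Theorem 3.** *Let $\epsilon<1/2$, and let $A$ be a quadrant frame of $F\in\mathcal N_\epsilon(P)$. Then*
$$\max_{i\ne j}|R_{ij}|\le\sin\gamma,\qquad R\preceq(1+\rho)I .$$
*If $d_{(1)}\ge\dots\ge d_{(p)}$ are the sorted $d_j$, then $d_{(j)}\ge\lambda_j/(1+\rho)$ for every $j$.*

By Theorem 1(a) the first bound is exactly minimax. The second is minimax up to $O(\epsilon^2)$, uniformly in $p$, because $\|R\|\ge1+\max_{i\neq j}|R_{ij}|$.

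**Proof:** The case $\epsilon=0$ is clear, so let $\epsilon>0$. By Lemma 2,
$$R=(1+\sin\gamma)I-\sin[\gamma Q].$$
Since $|Q_{ij}|\le1$ and $\gamma<\pi/2$, the first bound follows.

By (3), $G\succeq-\frac\pi2I$, so $\gamma\|Q\|\le\gamma+\frac\pi2$. By the Schur product theorem, $0\preceq Q^{\circ n}\preceq\|Q\|I$ for all $n\ge1$. Expand the sine and drop its positive terms. This gives
$$\|R\|-1\le\sin\gamma+\Big(\gamma+\frac\pi2\Big)\Big(\frac{\gamma^2}{3!}+\frac{\gamma^6}{7!}+\cdots\Big)
=\gamma+\gamma^2\Big\{\Big(\frac{\gamma^3}{5!}+\frac{\gamma^7}{9!}+\cdots\Big)+\frac\pi2\Big(\frac1{3!}+\frac{\gamma^4}{7!}+\cdots\Big)\Big\}.$$
The expression in braces increases with $\gamma$ and is below $0.297$ at $\gamma=\pi/2$. This proves the second bound.

Finally, $\tilde\Sigma\preceq(1+\rho)D$, and the last statement follows by the Courant–Fischer theorem. ∎

### 5.3 Exact Direction Bias at One-Factor Models

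**Theorem 4.** *Let $\Sigma$ be proportional to $I+(r^2-1)vv^T$, with $\|v\|=1$ and $r>1$. Suppose that $\theta(\epsilon,r)<\pi/8$. Then every ordered quadrant frame of every $F\in\mathcal N_\epsilon(P)$ satisfies*
$$\Theta_1\le\theta(\epsilon,r).$$

By Theorem 1(b), no estimator does better over the normal one-factor models with ratio $r$, even if it is told $r$ and $\epsilon$. The quadrant frame uses neither.

**Proof:** Write $b=r^2-1$ and $\theta=\theta(\epsilon,r)$, and take the constant of proportionality to be one. Change the signs of the axes so that $c_j=a_j^Tv\ge0$, and put $t_j=\sqrt b\,c_j$. Then $d_j=1+t_j^2$, and $\tilde\Sigma_{ij}=t_it_j$ for $i\ne j$. Hence $G_{ij}=g(t_i,t_j)\ge0$, where
$$g(t,u)=\arctan w,\qquad w=\frac{tu}{\sqrt{1+t^2+u^2}} .$$
For $t,u>0$,
$$\frac{g(t,u)}{tu}=\frac{\arctan w}{w}\cdot\frac1{\sqrt{1+t^2+u^2}} .$$
This decreases in each variable, because $w$ increases in each.

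Let $J$ be a set of axes for which $q=\sum_{j\in J}c_j^2$ lies strictly between 0 and 1. Put $T=\sqrt{bq}$ and $U=\sqrt{b(1-q)}$. Define a unit vector $n$ by $n_i=t_i/(\sqrt2\,T)$ for $i\in J$ and $n_j=t_j/(\sqrt2\,U)$ for $j\notin J$.

Apply (4) to $n$, and discard the nonnegative terms within $J$ and within its complement. Since $t_i\le T$ and $t_j\le U$, the monotonicity above gives
$$\gamma\ \ge\ \sum_{i\in J,\,j\notin J}\frac{t_it_j}{TU}\,g(t_i,t_j)\ \ge\ \sum_{i\in J,\,j\notin J}\frac{t_i^2t_j^2}{T^2U^2}\,g(T,U)\ =\ g(T,U).$$
Now $\tan g(T,U)=b\sqrt{q(1-q)}/r$. By (1), $2\sqrt{q(1-q)}\le\sin2\theta$. So for every set $J$,
$$\sum_{j\in J}c_j^2\ \notin\ (\sin^2\theta,\ \cos^2\theta).$$

The forbidden interval has length $\cos2\theta>\sin^2\theta$. If every $c_j^2$ were at most $\sin^2\theta$, some partial sum would fall inside it. Hence some axis $i$ has $c_i^2\ge\cos^2\theta$.

It remains to see that this axis is listed first. For $j\ne i$ the left side of (5) equals
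$$\frac{b\,(c_i^2-c_j^2)}{2\sqrt{1+b\,(c_i^2+c_j^2)}}\ \ge\ \frac{b\cos2\theta}{2r}\ >\ \frac{b\sin2\theta}{2r}\ =\ \tan\gamma ,$$
because $\theta<\pi/8$. Lemma 3 with $J=\{i\}$ completes the proof. ∎

### 5.4 First Order Optimality at Every Scatter Matrix

**Theorem 5.** *Fix $\Sigma$ and $\alpha\ne\beta$. Uniformly over $F\in\mathcal N_\epsilon(P)$ and its ordered quadrant frames,*
$$L_{\alpha\beta}\le\frac\pi2\,\frac{\sqrt{\mu_\alpha\mu_\beta}}{|\mu_\alpha-\mu_\beta|}\,\epsilon+O(\epsilon^2)\qquad\text{as }\epsilon\to0 .$$
*The constant in the remainder may depend on $\Sigma$.*

The leading term is that of Theorem 1(c), for all pairs $\alpha,\beta$ at once. It does not involve the multiplicities.

**Proof:** By Theorem 3, $\tilde\Sigma=D+O(\epsilon)$, so $d_{(j)}=\lambda_j+O(\epsilon)$ by Weyl's inequality. For small $\epsilon$, Lemma 3 shows that the $\alpha$th group of axes consists of those with $d_j=\mu_\alpha+O(\epsilon)$.

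Let $A_\alpha$ hold these axes, and let $B_\beta$ hold an orthonormal basis of the $\beta$th eigenspace. Put $N_{\beta\alpha}=B_\beta^TA_\alpha$, so that $L_{\alpha\beta}=\|N_{\beta\alpha}\|$. Partition $\tilde\Sigma$ and $G$ into blocks according to the groups. From $\Sigma A=A\tilde\Sigma$ we obtain
$$\mu_\beta N_{\beta\alpha}=\sum_\omega N_{\beta\omega}\tilde\Sigma_{\omega\alpha}.$$
Here $\tilde\Sigma_{\alpha\alpha}=\mu_\alpha I+O(\epsilon)$, and the off-diagonal blocks are $O(\epsilon)$. So $N_{\beta\alpha}=O(\epsilon)$ whenever $\beta\ne\alpha$. Substituting this back gives
$$(\mu_\beta-\mu_\alpha)N_{\beta\alpha}=N_{\beta\beta}\tilde\Sigma_{\beta\alpha}+O(\epsilon^2).\tag{6}$$

Moreover,
$$\tilde\Sigma_{\alpha\alpha}-\mu_\alpha I=\sum_{\omega\ne\alpha}(\mu_\omega-\mu_\alpha)N_{\omega\alpha}^TN_{\omega\alpha}=O(\epsilon^2).$$
Hence the diagonal blocks of $G$ are $O(\epsilon^2)$, while
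$$G_{\beta\alpha}=\tilde\Sigma_{\beta\alpha}/\sqrt{\mu_\alpha\mu_\beta}+O(\epsilon^2).$$

Apply (4) to the vector $(u,u')/\sqrt2$ supported on groups $\beta$ and $\alpha$, where $u,u'$ are leading singular vectors of $G_{\beta\alpha}$. This yields $\|G_{\beta\alpha}\|\le\gamma+O(\epsilon^2)$. Insert this in (6) and use $\|N_{\beta\beta}\|\le1$. ∎

### 5.5 The Leading Components at a Fixed Level of Contamination

Write $R_{12}$ for the block of $R$ between the first $k$ axes and the others.

**Lemma 4.** *Let $A$ be an ordered quadrant frame of $F\in\mathcal N_\epsilon(P)$. Suppose that every principal submatrix of $R$ of order $k+1$ is at least $(1-\nu)I$, where $0\le\nu<1$. Put $\eta=(1+\rho)/(1-\nu)$. If*
$$r_k^2>\eta\,\frac{1+\sin\gamma}{1-\sin\gamma},\tag{7}$$
*then*
$$\sin\Theta_k\le\frac{\sqrt\eta}{1-\nu}\cdot\frac{r_k}{r_k^2-\eta}\,\|R_{12}\| .$$

**Proof:** Restricting $\Sigma$ to the $k+1$ axes with the largest $d_j$ shows that $\lambda_{k+1}\ge(1-\nu)d_{(k+1)}$. Together with Theorem 3 this gives $d_{(k)}/d_{(k+1)}\ge r_k^2/\eta$. By (7) and Lemma 3, the first $k$ axes are those with the largest $d_j$.

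Partition $\tilde\Sigma$, $R$ and $D$ after the $k$th axis. Then $\tilde\Sigma_{11}\succeq(1-\nu)d_{(k)}I\succeq(\lambda_k/\eta)I$. Let $V_1$ and $V_2$ be the upper and lower blocks of $A^T(v_{k+1},\dots,v_p)$, so that $\|V_1\|=\sin\Theta_k$. With $\Lambda_2=\mathrm{diag}(\lambda_{k+1},\dots,\lambda_p)$, the eigenvector equations give
$$V_1=\tilde\Sigma_{11}^{-1}V_1\Lambda_2-D_1^{-1/2}R_{11}^{-1}R_{12}D_2^{1/2}V_2 .$$
Therefore
$$\|V_1\|\le\frac{\eta}{r_k^2}\,\|V_1\|+\frac{\sqrt\eta}{r_k}\cdot\frac{\|R_{12}\|}{1-\nu},$$
which is the claim. ∎

**Theorem 6.** *Suppose that $k\sin\gamma<1$ and that (7) holds with $\eta=(1+\rho)/(1-k\sin\gamma)$. Then every ordered quadrant frame of $F\in\mathcal N_\epsilon(P)$ satisfies*
$$\sin\Theta_k\le\eta^{3/2}\sqrt{k\rho}\ \frac{r_k}{r_k^2-\eta}.$$
*In particular, for each $\epsilon<1/2$ the maximum bias of the first direction tends to zero as $r_1\to\infty$, uniformly in $p$ and in the other eigenvalues.*

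**Proof:** By Theorem 3 and Gershgorin's theorem we may take $\nu=k\sin\gamma$ in Lemma 4. The matrix $(1+\rho)I-R$ is positive semidefinite. Its upper diagonal block has trace $k\rho$, and its lower one has norm at most $1+\rho$. Hence $\|R_{12}\|^2\le k\rho(1+\rho)$. ∎

The condition $k\sin\gamma<1$ cannot be dropped. Let $p=k+1$ and $\Sigma=(1+c)I-c\mathbf 1\mathbf 1^T$, with $0<c<1/k$. Contaminate with a point mass at $\mathbf 1$, at the level for which $\sin\gamma=c$. The coordinate axes then form a quadrant frame with $\cos\Theta_k=p^{-1/2}$, although $r_k\to\infty$ as $c\to1/k$.

## 6 A Variant for All Components

We now remove the dependence on $k$ at the normal model, assuming that $\epsilon$ is given. The idea is to discard the part of $F$ that no admissible normal model needs. The variant has three steps.

1. **List the admissible models.** Let $\mathcal K$ be the set of positive definite $\Sigma'$ with $F\in\mathcal N_\epsilon(N(0,\Sigma'))$. If $\mathcal K$ is empty, use the estimator of Section 5.

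2. **Form the core.** Let $f^*=\sup_{\Sigma'\in\mathcal K}f_{\Sigma'}$ be the envelope of their densities. The *core* $F^*$ is the distribution with density proportional to $f^*$.

3. **Choose a frame.** Among the quadrant frames of $F^*$, take one that minimizes $\sup_{\Sigma'\in\mathcal K}\|R'-I\|$, where $R'$ is computed from $\Sigma'$. Order it by step 2 of Section 5, applied to $F^*$.

The supremum in step 2 may be taken over a countable dense subset of $\mathcal K$. Hence $F$ dominates the measure with density $(1-\epsilon)f^*$, and
$$\int f^*\le1+\delta.\tag{8}$$
In step 3 a lower semicontinuous function is minimized over a nonempty compact set, so a minimizer exists. We call the result a *core frame*.

By (8), $F^*\in\mathcal N_\epsilon(N(0,\Sigma'))$ for every $\Sigma'\in\mathcal K$. Therefore Theorems 3–6 hold for core frames at the normal model.

**Theorem 7.** *There are absolute constants $\epsilon_1>0$ and $C$ with the following property. Let $0<\epsilon\le\epsilon_1$ and $F\in\mathcal N_\epsilon(N(0,\Sigma))$, in any dimension. Then every core frame satisfies $\|R-I\|\le C\epsilon$, and*
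$$\sin\Theta_k\le C\epsilon\,\frac{r_k}{r_k^2-1}\qquad\text{for every }k\text{ with }r_k>1 .$$

By Theorem 1(b), no estimator can guarantee less than $\min\{\frac\pi2\epsilon r_k/(r_k^2-1),\,2^{-1/2}\}$. So the order is optimal for every $k$.

For $1<k<p$, the sine of the error of the single direction $a_k$ is at most $\sin\Theta_{k-1}+\sin\Theta_k$. It is thus controlled by its two adjacent ratios. Bias of order $\epsilon$ is already attained by matrix depth. What is new is that it can be combined with the exact bounds of Section 5.

**Proof:** Below, $C$ denotes absolute constants that may change from line to line, and $\epsilon_1$ is taken small enough at each step. Expectations and $L^b$ norms are under $P=N(0,\Sigma)$.

*Step 1: the admissible models are close.* By (8), each $N(0,\Sigma')$ with $\Sigma'\in\mathcal K$ is within total variation $\delta$ of $P$. Devroye, Mehrabian and Reddad (2018, Theorem 1.1) show that this distance is at least
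$$\tfrac1{100}\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\},$$
where $\|\cdot\|_F$ is the Frobenius norm. Hence
$$\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le100\,\delta.\tag{9}$$

*Step 2: the core has a small excess.* Put $h=f^*/f_\Sigma-1\ge0$. We claim that $\|h\|_2\le C\delta$.

Write $\log(f_{\Sigma'}/f_\Sigma)=q_{\Sigma'}-\kappa_{\Sigma'}$. Here $q_{\Sigma'}$ is a quadratic form in $\xi=\Sigma^{-1/2}x$ minus its mean, and $\kappa_{\Sigma'}$ is the Kullback–Leibler divergence. By (9), $0\le\kappa_{\Sigma'}\le C\delta^2$.

Let $Y=\sup_{\mathcal K}q_{\Sigma'}$. By (9) it has moments of all orders. Moreover,
$$0\le\log(1+h)\le Y\le h+C\delta^2,$$
so $EY\le C\delta$ by (8).

Let $U_\tau g(\xi)=E_{\xi'}\,g(\tau\xi+\sqrt{1-\tau^2}\,\xi')$, with $\xi'$ standard normal. Nelson's (1973) inequality states that $\|U_\tau g\|_b\le\|g\|_2$ when $b\ge2$ and $\tau^2=1/(b-1)$. Since $U_\tau q_{\Sigma'}=\tau^2q_{\Sigma'}$, we have $\tau^2Y\le U_\tau Y$. It follows that $\|Y\|_b\le(b-1)\|Y\|_2$.

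Hölder's inequality $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$ now gives $\|Y\|_2\le9\|Y\|_1$. Thus $\|Y\|_b\le Cb\delta$ for all $b\geq 2$, and
$$\|h\|_2\le\|e^Y-1\|_2\le\sum_{n\ge1}\frac{(2Cn\delta)^n}{n!}\le C'\delta .$$

*Step 3: the excess has small sign moments.* For a frame $A$ put $M(A)=E[h\,ss^T]$, and let $M_0(A)$ be its off-diagonal part. We claim that
$$\|M_0(A)\|\le C\delta\qquad\text{whenever }\|R-I\|\le1/2.\tag{10}$$

The argument is that of Barber and Kolar (2018). Write the standardized scores as $\zeta+\zeta'/\sqrt2$, with $\zeta\sim N(0,R-I/2)$ and $\zeta'\sim N(0,I)$ independent. Let $u$ be a unit vector.

Given $\zeta$, the signs are independent. Hence $u^Ts-E(u^Ts\mid\zeta)$ has $L^4$ norm at most $C$. The conditional mean is
$$\sum_ju_j\big(2\Phi(\sqrt2\,\zeta_j)-1\big),$$
where $\Phi$ is the standard normal distribution function. It is centered and has Lipschitz constant at most $2/\sqrt\pi$. Since $\|R-I/2\|\le1$, Gaussian concentration bounds its $L^4$ norm by $C$.

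Therefore $0\le u^TMu\le\|h\|_2\|u^Ts\|_4^2\le C\delta$. The diagonal of $M$ is $(Eh)I$, with $Eh\le\delta$. This proves (10).

*Step 4: a good quadrant frame exists.* By (3), $A$ is a quadrant frame of $F^*$ exactly when $\frac2\pi G+M_0=0$. Let $\chi$ be a continuous function with values in $[0,1]$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Rattray's theorem applies to
$$\Psi(A)=\tfrac2\pi\,G(A)+\chi\big(\|R(A)-I\|\big)\,M_0(A).$$

At a zero of $\Psi$, (10) gives $\|G\|\le C\delta$. The operator norm is submultiplicative for entrywise products, so
$$\|R-I\|=\|\sin[G]\|\le\sinh\|G\|\le C\delta<1/4 .$$
Hence $\chi=1$ at this frame, and it is a quadrant frame of $F^*$.

By (9), $(1-100\delta)\Sigma\preceq\Sigma'\preceq(1+100\delta)\Sigma$. So the same frame has $\|R'-I\|\le C\delta$ for all $\Sigma'\in\mathcal K$. A core frame minimizes this criterion, and $\Sigma\in\mathcal K$. Every core frame therefore has $\|R-I\|\le C_0\epsilon$, with $C_0$ absolute.

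*Step 5: the subspaces.* Apply Lemma 4 to $F^*$, with $\nu=C_0\epsilon$ and $\|R_{12}\|\le C_0\epsilon$. The right side of (7) is at most $1+C_1\epsilon$, with $C_1$ absolute. If $r_k^2-1>2C_1\epsilon$, then (7) holds and $r_k^2-\eta\ge(r_k^2-1)/2$, which gives the bound. Otherwise the bound is trivial, once $C\ge2C_1$. ∎

## 7 Numerical Values and Applications

Table 1 lists the bounds of Theorems 3 and 4. They hold in every dimension. Theorem 4 covers $\epsilon\le0.236$ when $r=2$, and $\epsilon\le0.451$ when $r=10$. For these two ratios, Patak reports complete breakdown of his most robust S-estimate at about $0.23$ and $0.40$.

**Table 1: Maximum bias of the quadrant frame.**

| $\epsilon$ | $\sin\gamma$ | $\rho$ | $\theta(\epsilon,2)$ | $\theta(\epsilon,10)$ |
|---|---|---|---|---|
| 0.05 | 0.083 | 0.085 | 3.2° | 0.5° |
| 0.10 | 0.174 | 0.184 | 6.8° | 1.0° |
| 0.20 | 0.383 | 0.439 | 16.8° | 2.4° |
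| 0.23 | 0.452 | 0.535 | 21.3° | 2.9° |
| 0.40 | 0.866 | 1.376 | not covered | 10.2° |

### 7.1 Orthogonal Regression

Orthogonal regression through the origin estimates the last principal direction, and its angular error is $\Theta_{p-1}$. In the normal errors-in-variables model with spherical errors, Theorem 7 bounds this error in terms of the weakest signal-to-noise ratio alone. If the signal is also isotropic within its hyperplane, then $\Sigma$ has two distinct eigenvalues and $\sin\Theta_{p-1}=L_{12}$. Theorems 1(c) and 5 then identify the best contamination sensitivity, $\frac\pi2r/(r^2-1)$, in every dimension.

### 7.2 Finite Samples

Let $F_n$ be the empirical distribution of $n$ independent observations from $F\in\mathcal N_\epsilon(P)$. It has a quadrant frame by Theorem 2. In that frame, each of the sets $\{y_iy_j>0\}$ and $\{y_iy_j<0\}$ has $F_n$-measure at most $1/2$.

The class of all such sets has Vapnik–Chervonenkis dimension $O(p)$. So, with probability at least $1-e^{-t}$, each has $F$-measure at most $1/2+C\sqrt{(p+t)/n}$, with $C$ absolute. On that event, Sheppard's formula gives
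$$\max_{i\ne j}\arcsin|R_{ij}|\le\gamma+2\pi C\sqrt{(p+t)/n}.$$
The minimax residual correlation is therefore attained asymptotically whenever $p/n\to0$.
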